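\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\newcommand{\pa}{\mathrm{pa}}
\newcommand{\nd}{\mathrm{nd}}

\title{Polynomial-time order recovery for logistic classifier chains\\ in multi-label learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A logistic classifier chain is correctly specified only if its labels are suitably ordered, and a suitable ordering is rarely known. We prove that it can be found by forward selection, using a number of observations and operations polynomial in the number of labels. The graph of dependencies may be arbitrary, even complete. We assume that the features are bounded, that one of them is continuous, and that the information matrices of the true models are well conditioned. The guarantee holds outside a small fraction of every box of parameters with inverse polynomial sides, so the problem is solvable in smoothed polynomial time. The same procedure recovers the graph and the joint mode. No faithfulness condition or gap between orderings is assumed. Instead we prove such a gap: omitting a relevant binary variable from a logistic model violates a moment condition of bounded degree by an inverse polynomial amount, however many other labels are omitted with it. For fully connected chains, a variant learns the joint distribution with arbitrary bounded features or with none. This covers fully visible sigmoid belief networks of unknown order.

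\medskip\noindent
\textbf{Keywords:} classifier chains $\cdot$ logistic regression $\cdot$ label ordering $\cdot$ specification tests $\cdot$ smoothed analysis
\end{abstract}

\section{Introduction}

Multi-label classification deals with predicting several binary responses $y=(y_1,\ldots,y_K)$ from a common feature vector $x\in\mathbb R^p$. The responses may be the topics of a document, the functions of a gene or the diseases of a patient. They usually remain dependent given $x$. The prediction that minimizes the subset $0/1$ loss is the mode of $P(y|x)$, so a model of the whole joint distribution is needed.

Classifier chains \cite{Dem,Read11} provide such a model. One chooses a permutation $\pi$, writes
\begin{equation}\label{chain}
P(y|x)=\prod_{k=1}^K P\bigl(y_{\pi(k)}\,|\,x,y_{\pi(1)},\ldots,y_{\pi(k-1)}\bigr),
\end{equation}
and estimates each factor by a binary classifier, very often logistic regression. The identity holds for every $\pi$, but factors that are logistic for one permutation need not be logistic for another. The choice of $\pi$ is therefore a central problem of the method; see the survey \cite{Read21}. It has been approached by averaging over random orderings \cite{Read11}, by beam search \cite{Kumar} and by optimizing a generalization bound \cite{Liu}.

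Our starting point is the paper of Teisseyre \cite{Tei}. He proved that a logistic chain estimates the joint mode consistently when $K^4\log K=o(n)$, the information matrices are well conditioned and a correct ordering is \emph{known}. For an unknown ordering he proposed a forward procedure, which repeatedly appends the label whose logistic model looks best specified according to a link test such as that of \cite{Preg}. He supported it by experiments and by a heuristic argument. This leaves open whether a correct ordering is determined by the distribution, and whether it can be found without examining exponentially many candidates.

We answer both questions in the affirmative, outside an exceptional set of parameters that is shown to be unavoidable. We keep the forward procedure and change the measure of specification. The main step (Theorem \ref{T1}) is an inverse polynomial lower bound on this measure for a label fitted before one of its parents. It follows that the procedure recovers a correct ordering, the graph and the joint mode in polynomial time (Theorem \ref{T2}). The guarantee is a smoothed one in the sense of Spielman and Teng \cite{ST}: an adversary chooses the graph, the feature distribution and the coefficients, and the coefficients are then slightly perturbed. Absent edges stay absent. For fully connected chains we also dispense with the continuous feature (Theorem \ref{T3}), which gives a proper learning algorithm for fully visible sigmoid belief networks \cite{Neal}.

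The problem is a case of learning a Bayesian network, which is NP-hard in general even with unlimited data \cite{CHM}. Procedures that select one variable at a time are known to work for additive noise models \cite{Peters,Shimizu} and under conditions on residual variances \cite{Gao}. Logistic chains need not have either structure. Identifiability theorems are available for generalized linear networks of continuous variables \cite{Ye} and for edges with an ordinal endpoint taking at least three values \cite{Mishra}. Methods that use covariates to orient edges rely on instruments or similar auxiliary variables for individual responses \cite{Oates,WSP}, whereas here a single feature may act on all labels.

The closest finite-sample result is due to Deng, Lee and Aragam \cite{Deng}. They show that every global minimizer of a nonconvex penalized likelihood selects a valid ordering of a logistic network, assuming a lower bound on the likelihood gap between valid and invalid orderings. That theorem does not bound the gap or the cost of the minimization. Generic positivity of such a quantity would not be enough in high dimensions, because nearly degenerate parameters can occupy a large part of the parameter space, as they do for faithfulness \cite{Uhler}. To our knowledge, ours is the first polynomial-time guarantee for finding the ordering of a logistic network with an unrestricted graph and without instruments. The degrees of our polynomials are absolute constants, but they are very large and we do not optimize them.

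Section \ref{S2} introduces the model and the assumptions. Section \ref{S3} presents the measure of specification and the procedure. Consistency is discussed in Section \ref{S4}, and chains with arbitrary features in Section \ref{S5}. Section \ref{S6} concludes, and the proofs are collected in Section \ref{S7}.

\section{Logistic classifier chain model with unknown ordering}\label{S2}

The first coordinate of $x$ is the constant $1$. For $S\subseteq\{1,\ldots,K\}$, let $z_S=(x,(y_k)_{k\in S})$. Let $G$ be a directed acyclic graph on the labels. We write $\pa(k)$ for the parents of $k$, and $\nd(k)$ for the labels other than $k$ that are not its descendants. With $\sigma(s)=1/(1+e^{-s})$, the model is
\begin{equation}\label{model}
P(y|x)=\prod_{k=1}^K\sigma(h_k)^{y_k}\,[1-\sigma(h_k)]^{1-y_k},
\qquad h_k=z_{\pa(k)}^\top\theta_k .
\end{equation}
The model of \cite{Tei} corresponds to a complete graph. We observe $n$ independent copies of $(x,y)$. The graph, the parameter $\theta=(\theta_1,\ldots,\theta_K)$ and the distribution of $x$ are unknown, and the latter does not depend on $\theta$.

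An ordering is \emph{correct} if parents precede their children. A set $S$ is \emph{closed} if it contains the parents of all its elements. For closed $S$ and $j\notin S$ we have $S\subseteq\nd(j)$. We call $j$ \emph{admissible} after $S$ if $\pa(j)\subseteq S$, and \emph{premature} otherwise. For an admissible label, $P(y_j=1|z_S)=\sigma(h_j)$ is logistic in $z_S$.

We use the following conditions, where $\sigma'=\sigma(1-\sigma)$ and $R,M,\kappa>0$.
\begin{enumerate}
\item[(A1)] $\|x\|\le R$ almost surely.
\item[(A2)] $\lambda_{\min}\bigl(E[\sigma'(h_k)\,z_{\nd(k)}z_{\nd(k)}^\top]\bigr)\ge\kappa$ for every $k$.
\item[(A3)] $p\ge2$, and the distribution of $x$ is at most $M$ times the product of Lebesgue measure in $x_2$ and some probability measure in the other coordinates.
\item[(A4)] $E[1/\sigma'(h_k)]\le M$ for every $k$.
\end{enumerate}
They are combined in two ways.
\begin{description}
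\item[Setting I.] The graph is arbitrary and (A1), (A3) hold. We call $\theta$ \emph{regular} if it satisfies (A2).
\item[Setting II.] The graph is complete and (A1) holds. We call $\theta$ \emph{regular} if it satisfies (A2) and (A4).
\end{description}

Condition (A2) is the population version of assumption 4 in \cite[Theorem 1]{Tei}, imposed for every correct ordering. It concerns correctly specified models only. Condition (A3) holds if one feature has a bounded conditional density given the others; the procedure need not know which one. Discarding observations with $\|x\|>R$ does not change $P(y|x)$, so for unbounded features it suffices that the conditions hold after this truncation.

To illustrate (A2) and (A4), suppose that $E[xx^\top]\succeq\lambda I$, that $|h_k|\le A$ for all $k$, and that the absolute weights of the edges leaving any label sum to at most $A$. The log-odds of a label given $x$ and all other labels are then at most $2A$ in absolute value. For $f=\alpha^\top x+\beta^\top y$ this gives
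\[
Ef^2\ge\sigma'(2A)\|\beta\|^2/K,
\qquad
\lambda^{1/2}\|\alpha\|\le(Ef^2)^{1/2}+K^{1/2}\|\beta\|.
\]
Since $\sigma'(h_k)\ge\sigma'(A)$, both conditions hold with $1/\kappa$ and $M$ polynomial in $K$, $e^A$ and $1/\lambda$. The theorems do not require these stronger assumptions.

Throughout, $Q=Q_1\times\cdots\times Q_K$ is an arbitrary axis-parallel box in the parameter space of $G$, with all sides of length at least $\rho>0$. Its volume is $|Q|$. We put
\[
\Lambda=\max\{2,\,K,\,p,\,R,\,M,\,1/\kappa,\,1/\rho\}.
\]
The letters $c$ and $C$ denote positive absolute constants.

\section{Ordering of labels}\label{S3}

\subsection{Measure of correct specification}

Consider a logistic model for $y_j$ with input $z_S$ and coefficient vector $u$, and let $q=\sigma(z_S^\top u)$. If the model is true, the residual $y_j-q$ is orthogonal to every function of $z_S$. We check this for polynomials of degree at most seven in $z_S$ and $q$. Define
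\begin{equation}\label{Tdef}
T_{j,S}(u)=\bigl\|E\bigl[(y_j-q)\,(z_S,q)^{\otimes7}\bigr]\bigr\|,
\end{equation}
where the norm is the Euclidean norm of the array. Monomials of lower degree are included because $x_1=1$. The sample version $\hat T_{j,S}$ can be computed without forming the array:
\begin{equation}\label{That}
\hat T_{j,S}(u)^2=\frac1{n^2}\sum_{i,l=1}^n
(y_j^{(i)}-q^{(i)})(y_j^{(l)}-q^{(l)})
\bigl(z_S^{(i)\top}z_S^{(l)}+q^{(i)}q^{(l)}\bigr)^7 .
\end{equation}
This is a conditional moment statistic of a classical kind \cite{Newey}. It controls the moments $E[(y_j-q)(1-2q)z_Sz_S^\top]$ of White's information matrix test \cite{White}, whose connection with neglected heterogeneity was found by Chesher \cite{Chesher}. What is new is the following lower bound, proved in Section \ref{P1}.

\begin{Theorem}\label{T1}
Let $S$ be closed and let $j$ be premature after $S$. Assume Setting I, or Setting II with $|S|\ge2$. Fix $\theta_k$ for $k\ne j$, and let $\theta_j$ be uniform on $Q_j$. Then for every $\varepsilon>0$,
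\[
P\Bigl[\theta\text{ is regular and }\inf_uT_{j,S}(u)<\varepsilon\Bigr]\le\Lambda^C\varepsilon^c .
\]
\end{Theorem}

The exponents do not depend on the number of omitted labels. This is delicate, because an omitted variable can leave no trace. Wang and Louis \cite{WL} showed that for every $\phi\in(0,1)$ there is a continuous random variable $V$ with $E\sigma(s+V)=\sigma(\phi s)$ for all $s$, and a weighted sum of many labels can be close to $V$ in distribution.

The proof therefore avoids describing the distribution of the omitted labels. Let $b$ be the intercept of $h_j$, let $a$ be the coefficient of an included variable $\xi$, and let $w$ be the coefficient of an omitted parent. As a function of these parameters, the true probability $F=P(y_j=1|z_S)$ always satisfies
\begin{equation}\label{pde}
\partial_aF=\xi\,\partial_bF,\qquad \partial_w(\partial_b-\partial_w)F=0 .
\end{equation}
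The second equation expresses the fact that the omitted parent is binary. If $T_{j,S}$ is small on a large set of parameters, the fitted logistic model nearly satisfies (\ref{pde}) as well. We show that this forces the omitted parent to be nearly a linear function of $z_S$, contrary to (A2).

\subsection{Procedure for finding the order}

Let
\[
L_{j,S}(u)=E\bigl[\log(1+e^{z_S^\top u})-y_jz_S^\top u\bigr]
\]
be the logistic risk, and let $\hat L_{j,S}$ be its sample version. Let $\hat u_{j,S}$ minimize $\hat L_{j,S}(u)+n^{-1/2}\|u\|^2$ to within $1/n$. We compute it by gradient descent from zero, so it depends only on the observed values of $z_S$ and $y_j$. Algorithm \ref{alg} is the forward scheme of \cite{Tei} with the link test replaced by (\ref{That}).

\begin{algorithm}[ht]
\caption{Forward selection of labels.}\label{alg}
\KwData{$(x^{(i)},y^{(i)})$, $i=1,\ldots,n$}
$S\leftarrow\emptyset$\;
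\For{$k\leftarrow1$ \KwTo $K$}{
choose $j\notin S$ minimizing $\hat T_{j,S}(\hat u_{j,S})$, taking the smallest index in case of ties\;
$\hat\pi(k)\leftarrow j$,\quad $\hat\theta_j\leftarrow\hat u_{j,S}$,\quad $S\leftarrow S\cup\{j\}$\;
}
\KwOut{the ordering $\hat\pi$ and the chain $\hat P(y|x)$ with coefficients $\hat\theta_1,\ldots,\hat\theta_K$}
\end{algorithm}

The procedure fits at most $K^2$ models. Each objective is strongly convex with condition number at most $\Lambda^C\sqrt n$, and (\ref{That}) costs $O(n^2(p+K))$ operations. The running time is thus polynomial in $n$ and $\Lambda$. The values of $\kappa$, $M$ and $\rho$ are not used.

\section{Consistency of the order and joint mode estimation}\label{S4}

Our main result is the following; see Section \ref{P2} for the proof. The true coefficient of a label that is not a parent is understood to be zero.

\begin{Theorem}\label{T2}
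Assume Setting I. Let $\delta\in(0,1)$ and $n\ge(\Lambda/\delta)^C$. There is a set $N\subseteq Q$ with $|N|\le\delta|Q|$ such that, for every regular $\theta\in Q\setminus N$, the output of Algorithm \ref{alg} has the following properties with probability at least $1-\delta$.
\begin{enumerate}
\item The ordering $\hat\pi$ is correct.
\item Every coefficient is estimated to within $n^{-1/11}$. The edges of $G$ are exactly the pairs of labels whose estimated coefficient exceeds $n^{-1/11}$ in absolute value.
\item For every $x$ with $\|x\|\le R$,
\[
\sum_y|\hat P(y|x)-P(y|x)|\le n^{-1/11}.
\]
In particular, $\hat P(\cdot|x)$ and $P(\cdot|x)$ have the same mode whenever the two largest values of $P(\cdot|x)$ differ by more than $n^{-1/11}$.
\end{enumerate}
\end{Theorem}

The centre of $Q$ is arbitrary, and its sides may shrink polynomially with $K$. Taking $\delta=n^{-1/(2C)}$, we obtain consistency of the ordering and of the joint mode, outside a vanishing fraction of $Q$, as long as $\Lambda\le n^{1/(2C)}$. So the numbers of labels and features may grow as a power of $n$. For a complete graph the correct ordering is unique. Any estimator refitted along $\hat\pi$ then coincides, with probability at least $1-\delta$, with the one computed by someone who knows the ordering. Part 3 is a statistical statement; searching for the mode of a given chain is a separate computational problem.

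For a fixed model the exceptional set has measure zero (see Section \ref{P3}).

\begin{Corollary}\label{C1}
Fix $G$ and a distribution of $x$ that satisfies (A1) and (A3) and has nonsingular $E[xx^\top]$. For Lebesgue almost every $\theta$:
\begin{enumerate}
\item all factors in (\ref{chain}) are logistic if and only if $\pi$ is correct;
\item the three properties in Theorem \ref{T2} hold with probability tending to one as $n\to\infty$.
\end{enumerate}
\end{Corollary}

Thus one continuous feature shared by all labels generically determines the graph itself, and not only its Markov equivalence class. Two examples show that some parameters must be excluded. In both, $x=(1,s)$ with $s$ uniform on an interval.

\begin{Example}
A perfectly specified first model can lead to a dead end. Let $h_1=h_2=s$ and $h_3=y_1-y_2$. By symmetry $P(y_3=1|s)=1/2$, which is logistic. However, the log-odds of $y_1=1$ given $s$ and $y_3=1$ are
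\[
s+\log\frac{e^s/2+\sigma(1)}{e^s\sigma(-1)+1/2}.
\]
The second term is analytic, bounded and nonconstant on $\mathbb R$, so it is not affine on any interval. The same formula gives the log-odds of $y_2=1$ given $s$ and $y_3=0$. Hence no logistic chain starting with $y_3$ represents this distribution.
\end{Example}

\begin{Example}
The graph can be unidentifiable even if all slopes and edge weights are nonzero. Put $v_k=2y_k-1$, and let $h_1=s$, $h_2=s+v_1$, $h_3=s-v_1$ and $h_4=s+v_2-v_3$. Then
\[
P(y|s)=\frac{\exp\bigl\{\tfrac s2\sum_kv_k+\tfrac12(v_1+v_4)(v_2-v_3)\bigr\}}
{16\cosh\frac s2\,\cosh\frac{s+1}2\,\cosh\frac{s-1}2\,\cosh\frac{s+v_2-v_3}2}.
\]
This is symmetric in $v_1$ and $v_4$, so the graph with all four edges reversed generates the same distribution.
\end{Example}

\section{Classifier chains with arbitrary features}\label{S5}

Without a continuous feature, specification may say nothing about the first steps. If $p=1$, for instance, the first two models of any ordering are saturated. In a fully connected chain, however, the first two labels can take over the role of the continuous feature.

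We therefore run Algorithm \ref{alg} once for each of the $K(K-1)$ ordered pairs of labels, forcing that pair into the first two positions. Among the resulting chains, let $\hat P$ be one with the largest likelihood on the training set. This still takes polynomial time.

\begin{Theorem}\label{T3}
Assume Setting II with $K\ge2$. Let $\delta\in(0,1)$ and $n\ge(\Lambda/\delta)^C$. There is a set $N\subseteq Q$ with $|N|\le\delta|Q|$ such that, for every regular $\theta\in Q\setminus N$, with probability at least $1-\delta$ one of the runs returns the correct ordering and
\[
E_x\,\mathrm{KL}\bigl(P(\cdot|x)\,\|\,\hat P(\cdot|x)\bigr)\le n^{-1/6}.
\]
\end{Theorem}

The proof is in Section \ref{P4}. For $p=1$ the theorem says that regular, fully connected, fully visible sigmoid belief networks of unknown order can be learned in smoothed polynomial time. The output is a network of the same type, so it can be sampled and evaluated directly.

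\section{Conclusions}\label{S6}

Forward selection by correctness of specification finds the ordering of a logistic classifier chain, provided that specification is measured by (\ref{That}). Outside a small set of parameters, an unknown ordering increases the sample size and the running time only polynomially, whatever the graph.

Our analysis is confined to correctly specified chains, and its exponents are too large to guide the choice of sample size in practice. It does not cover sparse graphs without a continuous feature. We also leave open the worst-case complexity of the problem, and whether the link tests used in \cite{Tei} have a similar guarantee.

\section{Proofs}\label{S7}

We write $A\lesssim B$ if $A\le\Lambda^CB$, and call a quantity \emph{bounded} if its absolute value is $\lesssim1$. The constants $c$ and $C$ may change from line to line. The number of such changes does not depend on the model.

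Put $Z=(R^2+K)^{1/2}$, so that $\|z_S\|\le Z$ for all $S$. The functions $T_{j,S}$, $L_{j,S}$ and their sample versions have bounded Lipschitz constants in $u$. If $\theta$ is regular, then $\kappa\|\theta_k\|^2\le E[\sigma'(h_k)h_k^2]\le1$, and so
\begin{equation}\label{size}
\|\theta_k\|\le\kappa^{-1/2}\quad\text{for all }k.
\end{equation}
The Hessian of $L_{j,S}$ is $H(u)=E[\sigma'(z_S^\top u)z_Sz_S^\top]$. From $|\sigma''|\le\sigma'$ we get the standard comparison (cf.\ \cite{Bach})
\begin{equation}\label{hess}
H(u)\succeq H(u_0)/3\quad\text{whenever }\|u-u_0\|\le1/Z .
\end{equation}
Lemmas \ref{L1}--\ref{L3}, used below, are proved in Section \ref{aux}.

\subsection{Proof of Theorem \ref{T1}}\label{P1}

Write $t=\theta_j$, $z=z_S$, $h=h_j$ and $T=T_{j,S}$. Choose a parent of $j$ outside $S$ and denote its label by $v$. Let $b$ and $w$ be the coordinates of $t$ that multiply $1$ and $v$. The vector $z_{\nd(j)}$ contains $z$ and all parents of $j$, and its distribution does not depend on $t$.

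Let $B$ be the set of $t\in Q_j$ for which $\theta$ is regular and $\inf_uT(u)<\varepsilon$. We must show that $|B|/|Q_j|\lesssim\varepsilon^c$. We may assume that $B\ne\emptyset$ and $\varepsilon\le\kappa/(12Z)$, since otherwise the claim is trivial.

For $q=\sigma(z^\top u)$ put $r=\sigma(h)-q$. For a function $g$ of $z$, conditioning on $z_{\nd(j)}$ gives $E[(y_j-q)g]=E[rg]$. Together with the identity $(y_j-q)^2=q(1-q)+(y_j-q)(1-2q)$, the same conditioning gives
\begin{equation}\label{im}
E[\sigma'(h)g^2]\le E[(y_j-q)^2g^2]=E[q(1-q)g^2]+E[r(1-2q)g^2].
\end{equation}

\paragraph{Step 1. The best logistic approximation is smooth near $B$.}
Take $t_0\in B$ and $u_0$ with $T(u_0)<\varepsilon$ at $t_0$. For $g=e^\top z$ with $\|e\|=1$, both $E[rg^2]$ and $E[rqg^2]$ are inner products of the array in (\ref{Tdef}) with arrays of norm one. Thus (\ref{im}) and (A2) give
\[
H(u_0)\succeq(\kappa-3\varepsilon)I\succeq(\kappa/2)I.
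\]
By (\ref{hess}), $H\succeq(\kappa/6)I$ on the ball of radius $1/Z$ around $u_0$. Note that the function $H$ does not depend on $t$.

Let $r_0=\kappa/(12Z^3)$ and $\|t-t_0\|<r_0$. Under the parameter $t$, the gradient of $L_{j,S}$ at $u_0$ is $-E[rz]$. Its norm is at most $\varepsilon+Z^2\|t-t_0\|<\kappa/(6Z)$. The outward radial derivative of $L_{j,S}$ is therefore positive on the boundary of the ball. By convexity, $L_{j,S}$ has a unique global minimizer $u(t)$, and it lies inside the ball. Moreover $\|u(t_0)-u_0\|\le6\varepsilon/\kappa$.

Let $U$ be the open $r_0$-neighbourhood of $B$. We have shown that $u(t)$ is defined on $U$ and that
\begin{equation}\label{proj}
H(u(t))\succeq(\kappa/6)I\ \text{ on }U,
\qquad
T(u(t))\lesssim\varepsilon\ \text{ on }B.
\end{equation}
By the implicit function theorem $u(t)$ is smooth, and for each partial derivative $\partial$ in $t$,
\[
\partial u=H(u)^{-1}E[z\,\partial\sigma(h)].
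\]
Differentiating this identity shows that the derivatives of $u$ of any fixed positive order are bounded on $U$.

From now on $u=u(t)$, $\eta=z^\top u(t)$ and $q=\sigma(\eta)$. Subscripts on $\eta$ denote partial derivatives in $t$. Each such derivative is a linear function of $z$ with bounded coefficients.

\paragraph{Step 2. Negligible functions.}
Call a function $f(t,z)$ \emph{tame} if it is smooth in $t$ and if $f$ and its $t$-derivatives of any fixed order are bounded for $t\in U$, $\|z\|\le Z$. The coordinates of $z$, the function $q$, and the derivatives of positive order of $u$ and $\eta$ are tame. So are sums, products and derivatives of tame functions. Define
\[
[f]=\frac1{|Q_j|}\int_BE\bigl[q(1-q)|f|\bigr]\,dt,
\]
and write $f\approx g$ if $[f-g]\lesssim\varepsilon^c$.

By (\ref{proj}), $\kappa/6\le E[q(1-q)]\le1/4$. For a function of $t$ alone, $f\approx0$ is therefore equivalent to $|Q_j|^{-1}\int_B|f|\,dt\lesssim\varepsilon^c$. It thus suffices to find such a function with $f\approx0$ and $f\ge\kappa$ on $B$.

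Relations $\approx$ can be added, and multiplied by functions that are bounded for $t\in B$. If $f\approx0$, then $E[q(1-q)f]\approx0$. By the Cauchy--Schwarz inequality, each of $f^2\approx0$ and $E[q(1-q)f^2]\approx0$ implies $f\approx0$. We need three further rules.
\begin{enumerate}
\item[(R1)] If $f$ is bounded and $qf\approx0$ or $(1-q)f\approx0$, then $f\approx0$.
\item[(R2)] If $f$ is tame and $f\approx0$, then $\partial f\approx0$ for every partial derivative $\partial$ in $t$.
\item[(R3)] In Setting I, if $f\approx0$ is a polynomial of degree at most two in $z$ whose coefficients are bounded functions of $t$, then $\partial f/\partial x_2\approx0$.
\end{enumerate}
Rule (R1) follows from
\[
[f]^2\le\frac1{|Q_j|}\int_BE[q^2(1-q)^2f^2]\,dt\lesssim\min\{[qf],[(1-q)f]\}.
\]
For (R2) and (R3), let $\dot f$ be the derivative in question, and let $s,\tau\in(0,1]$. As $\dot f$ is bounded,
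\[
|\dot f|\lesssim\tau+|f|/s+\mathbf 1_{J},
\qquad J=\{(t,z):t\in B,\ |f|\le s,\ |\dot f|\ge\tau\}.
\]
We claim that $J$ has probability $\lesssim s/\tau^2$ when $t$ is uniform on $Q_j$ and independent of $z$. For (R2), fix $z$ and all coordinates of $t$ but the one being varied. Apply Lemma \ref{L1} to the corresponding section of $B$, whose $r_0$-neighbourhood lies in $U$, and divide by the side length, which is at least $\rho$. For (R3), fix $t\in B$, apply Lemma \ref{L1} in the variable $x_2\in[-R,R]$, and then apply Lemma \ref{L2}. This proves the claim, and in both cases
\[
[\dot f]\lesssim\tau+[f]/s+s/\tau^2 .
\]
If $[f]\lesssim\varepsilon^c$, the choice $\tau=\varepsilon^{c/4}$, $s=\varepsilon^{3c/4}$ gives $[\dot f]\lesssim\varepsilon^{c/4}$.

\paragraph{Step 3. The approximation inherits the equations (\ref{pde}).}
Let $\mathcal P_k$ consist of the polynomials in $(z,q)$ of total degree at most $k$ whose coefficients are functions of $t$, bounded on $B$. For any partial derivatives $\partial,\tilde\partial$ in $t$ we claim that
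\begin{equation}\label{mom}
\begin{aligned}
E[rg]&\approx0&&\text{for }g\in\mathcal P_7,\\
E[(\partial r)g]&\approx0&&\text{for }g\in\mathcal P_5,\\
E[(\tilde\partial\partial r)g]&\approx0&&\text{for }g\in\mathcal P_3.
\end{aligned}
\end{equation}
There are $\lesssim1$ monomials, so it is enough to treat a monomial $g$. The first line follows from (\ref{proj}). Since $\partial q=q(1-q)\partial\eta$, the derivative of a monomial of degree $k$ belongs to $\mathcal P_{k+2}$. The functions $E[rg]$ and $E[(\partial r)g]$ are tame. The second and third lines now follow in turn from (R2) and
\[
E[(\partial r)g]=\partial E[rg]-E[r\,\partial g],
\qquad
E[(\tilde\partial\partial r)g]=\tilde\partial E[(\partial r)g]-E[(\partial r)\tilde\partial g].
\]

Let $\xi$ be a coordinate of $z$ that enters $h$ with coefficient $a$. Then $(\partial_a-\xi\partial_b)\sigma(h)=0$, so $(\partial_a-\xi\partial_b)r=-q(1-q)g$ with $g=\eta_a-\xi\eta_b\in\mathcal P_2$. By (\ref{mom}),
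\[
E[q(1-q)g^2]=E[(\partial_br)\xi g]-E[(\partial_ar)g]\approx0,
\]
and hence
\begin{equation}\label{first}
\eta_a\approx\xi\,\eta_b .
\end{equation}

Next let $D=\partial_w(\partial_b-\partial_w)$ and $W=\eta_w(\eta_b-\eta_w)$. We have
\[
D\sigma(h)=\sigma''(h)\,v(1-v)=0,
\qquad
Dq=q(1-q)f,
\]
where $f=(1-2q)W+D\eta\in\mathcal P_3$. Thus $E[q(1-q)f^2]=-E[(Dr)f]\approx0$, and hence
\begin{equation}\label{second}
(1-2q)W+D\eta\approx0 .
\end{equation}

\paragraph{Step 4. The derivative $\eta_b$ is nearly constant in $z$ and $b$.}
In Setting I let $\xi=x_2$. In Setting II, number the labels in the correct order, so that $S=\{1,\ldots,m\}$ with $m\ge2$, and let $\xi=y_m$. Let $a$ and $u_\xi$ be the coefficients of $\xi$ in $h$ and in $\eta$. Put $\phi=\partial_au_\xi$, a tame function of $t$ alone. We first show that
\begin{equation}\label{const}
\eta_b\approx\phi .
\end{equation}

In Setting I, apply (R3) once and then twice to $\xi\eta_b-\eta_a\approx0$. This gives $\eta_b+\xi\,\partial_bu_\xi-\phi\approx0$ and $2\partial_bu_\xi\approx0$, which imply (\ref{const}).

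In Setting II we use differences in place of derivatives. Let $g\in\mathcal P_2$ be a polynomial in $z$ with $g\approx0$. By (\ref{im}) and (\ref{mom}), $E[\sigma'(h)g^2]\approx0$. On $B$, (A4) and the Cauchy--Schwarz inequality give $(E|g|)^2\le M\,E[\sigma'(h)g^2]$. Hence $E|g|\approx0$.

For a bounded function $g$ of $(t,x,y_1,\ldots,y_k)$ with $k\le m$, put $\Delta_kg=g|_{y_k=1}-g|_{y_k=0}$. The variance of $g$ given $x,y_1,\ldots,y_{k-1}$ equals $\sigma'(h_k)(\Delta_kg)^2$. Therefore, on $B$,
\[
(E|\Delta_kg|)^2\le M\,E[\sigma'(h_k)(\Delta_kg)^2]\le M\,Eg^2\lesssim E|g| .
\]
So $E|g|\approx0$ implies $E|\Delta_kg|\approx0$, and in particular $\Delta_kg\approx0$.

The graph is complete, so (\ref{first}) applies both to $y_m$ and to $y_{m-1}$, whose coefficient in $h$ we call $\tilde a$. We obtain
\begin{align*}
0&\approx\Delta_{m-1}\Delta_m(y_{m-1}\eta_b-\eta_{\tilde a})=\partial_bu_\xi,\\
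0&\approx\Delta_m(y_m\eta_b-\eta_a)=\eta_b+(1-y_m)\partial_bu_\xi-\phi .
\end{align*}
This proves (\ref{const}) in Setting II. The rest of the argument is common to both settings.

Applying (R2) to (\ref{first}) and (\ref{const}) gives
\[
\partial_a\phi\approx\eta_{ab}\approx\xi\eta_{bb}\approx\xi\,\partial_b\phi.
\]
Since $\xi$ and $1$ are different coordinates of $z$, (\ref{proj}) yields
\[
\frac\kappa6(\partial_b\phi)^2\le E\bigl[q(1-q)(\xi\,\partial_b\phi-\partial_a\phi)^2\bigr]\approx0 .
\]
Thus $\eta_{bb}\approx\partial_b\phi\approx0$. Furthermore, $E[\partial_br]\approx0$ gives
\[
E\sigma'(h)\approx E[q(1-q)\eta_b]\approx\phi\,E[q(1-q)].
\]
Put $\psi=E\sigma'(h)/E[q(1-q)]$. By (A2) and (\ref{proj}), both $\psi$ and $1/\psi$ are bounded on $B$. In summary,
\begin{equation}\label{unit}
\eta_{bb}\approx0,\qquad\eta_b\approx\psi .
\end{equation}
In particular, for bounded $g$ the relation $\eta_bg\approx0$ implies $g\approx0$.

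\paragraph{Step 5. The product $W$ is negligible.}
Put $A_\pm=D\eta\pm W$. Then (\ref{second}) reads
\begin{equation}\label{split}
qA_-+(1-q)A_+\approx0 .
\end{equation}
By (\ref{unit}) and (R2), every derivative of $\eta$ of fixed order that involves $b$ at least twice is $\approx0$. In each term of the Leibniz expansion of $\partial_b^3W$, one of the two factors is differentiated at least twice in $b$. Hence $\partial_b^3A_\pm\approx0$.

The operator $\mathcal D=\partial_b+q\eta_b$ preserves the relation $\approx0$ among tame functions. From $\partial_bq=q(1-q)\eta_b$ we obtain the exact identities
\[
\mathcal D\bigl((1-q)g\bigr)=(1-q)\,\partial_bg,
\qquad
\mathcal D(qg)=q\,(\partial_b+\eta_b)g .
\]
Applying $\mathcal D^3$ to (\ref{split}) gives
\[
q(\partial_b+\eta_b)^3A_-+(1-q)\partial_b^3A_+\approx0.
\]
By (R1), $(\partial_b+\eta_b)^3A_-\approx0$. Expand this, drop the terms containing $\eta_{bb}$, $\eta_{bbb}$ or $\partial_b^3A_-$, and cancel one factor $\eta_b$. The result is
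\begin{equation}\label{tri}
3\,\partial_b^2A_-+3\eta_b\,\partial_bA_-+\eta_b^2A_-\approx0 .
\end{equation}
Differentiating (\ref{tri}) twice in $b$ gives $\eta_b^2\partial_b^2A_-\approx0$, so $\partial_b^2A_-\approx0$. Differentiating it once then gives $\partial_bA_-\approx0$, and (\ref{tri}) itself gives $A_-\approx0$. Now (\ref{split}) and (R1) give $A_+\approx0$. Therefore $W=(A_+-A_-)/2\approx0$.

\paragraph{Step 6. Conclusion.}
Let $g=\eta_w/\psi$. On $B$ this is a linear function of $z$ with bounded coefficients. By (\ref{unit}), $W\approx\psi^2g(1-g)$, so $g(1-g)\approx0$.

The label $v$ is a coordinate of $z_{\nd(j)}$ but not of $z$. Thus $v-g$ is a linear function of $z_{\nd(j)}$ whose coefficient vector has norm at least one. Using (A2), $v^2=v$, (\ref{mom}) and (\ref{unit}), we get on $B$
\begin{align*}
\kappa\le E[\sigma'(h)(v-g)^2]
&=E[(1-2g)\,\partial_w\sigma(h)]+E[g^2\,\partial_b\sigma(h)]\\
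&\approx E\bigl[q(1-q)\{(1-2g)\eta_w+g^2\eta_b\}\bigr]\\
&\approx\psi\,E[q(1-q)\,g(1-g)]\approx0 .
\end{align*}
Hence $\kappa|B|/|Q_j|\lesssim\varepsilon^c$, which proves the theorem.\qed

\subsection{Proof of Theorem \ref{T2}}\label{P2}

Draw $\theta$ uniformly from $Q$, and then draw the sample. We show that, for $n\ge\Lambda^C$,
\begin{equation}\label{joint}
P[\theta\text{ is regular and one of the three properties fails}]\lesssim n^{-c}.
\end{equation}
For $n\ge(\Lambda/\delta)^C$ with $C$ large enough, this probability is at most $\delta^2$. The theorem then follows from Markov's inequality, with $N$ the set of regular parameters whose failure probability exceeds $\delta$.

Put $\varepsilon=n^{-1/11}$, and let $\mathcal E_{j,S}$ be the event in Theorem \ref{T1}. There may be exponentially many closed sets, so we cannot take a union bound over all of them. Consider instead an auxiliary procedure that follows Algorithm \ref{alg} but minimizes over admissible labels only. It produces closed sets $S_0^*\subset S_1^*\subset\cdots\subset S_K^*$.

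Fix a closed set $S$ of size $m$ and a label $j$ that is premature after $S$. Neither $j$ nor any of its descendants has all its parents in $S$. So every label that is admissible after a closed subset of $S$ belongs to $\nd(j)$. The event $\{S_m^*=S\}$ is therefore determined by the observed values of $z_{\nd(j)}$. Given $(\theta_k)_{k\ne j}$, these values are independent of $\theta_j$. Theorem \ref{T1} gives
\[
P[S_m^*=S,\ \mathcal E_{j,S}]\le\Lambda^C\varepsilon^c\,P[S_m^*=S].
\]
Sum over $S$, $m$ and $j$. With probability at least $1-K^2\Lambda^C\varepsilon^c$, none of the events $\mathcal E_{j,S_m^*}$ with $j$ premature after $S_m^*$ occurs.

Suppose that this is the case, that $\theta$ is regular, and that the event of Lemma \ref{L3} holds. After each $S_m^*$, every premature label has a statistic of at least $n^{-1/11}-n^{-1/5}$. Every admissible label has a statistic $\lesssim n^{-1/10}$, which is smaller for $n\ge\Lambda^C$. An admissible label exists whenever $m<K$, because $G$ is acyclic. By induction, Algorithm \ref{alg} makes the same choices as the auxiliary procedure. This proves property 1.

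By Lemma \ref{L3}, all errors in the coefficients are $\lesssim n^{-1/10}$, and hence at most $n^{-1/11}$. The probability that some edge weight has absolute value at most $2n^{-1/11}$ does not exceed $4K^2n^{-1/11}/\rho$. Outside this event, property 2 holds.

Finally, replace the factors of $P$ by those of $\hat P$ one at a time along $\hat\pi$. With $\theta_k$ padded by zeros, this gives
\[
\sum_y|\hat P(y|x)-P(y|x)|\le\sum_{k=1}^KZ\|\hat\theta_k-\theta_k\|\lesssim n^{-1/10},
\]
and property 3 follows. Adding up the excluded probabilities proves (\ref{joint}).\qed

\subsection{Proof of Corollary \ref{C1}}\label{P3}

Every label vector has positive probability given $x$, and $E[xx^\top]$ is nonsingular. The matrices in (A2) are therefore positive definite, so every $\theta$ is regular with $\kappa=1/l$ for some integer $l$.

Cover the parameter space by countably many unit cubes, let $\varepsilon\to0$ in Theorem \ref{T1}, and use Fubini's theorem. It follows that, for almost every $\theta$, we have $\inf_uT_{j,S}(u)>0$ for all closed $S$ and all $j$ premature after $S$.

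In an incorrect ordering, consider the first label $j$ that precedes one of its parents. Its predecessors form a closed set $S$, after which $j$ is premature. If its factor in (\ref{chain}) were logistic, then $T_{j,S}$ would vanish at some $u$, which is impossible. Since all factors of a correct ordering are logistic, part 1 follows.

There are finitely many pairs $(j,S)$, so the infima above have a positive minimum. Also, for almost every $\theta$ all edge weights are nonzero. As in Section \ref{P2}, the three properties then hold on the event of Lemma \ref{L3} for all large $n$.\qed

\subsection{Proof of Theorem \ref{T3}}\label{P4}

Number the labels in the correct order and draw $\theta$ uniformly from $Q$. Apply Theorem \ref{T1} with $\varepsilon=n^{-1/11}$ to the at most $K^2$ pairs with $S=\{1,\ldots,m\}$, $m\ge2$ and $j\ge m+2$. Together with Lemma \ref{L3}, this shows that the following holds outside an event of probability $\lesssim n^{-c}$: if $\theta$ is regular, then $\inf_uT_{j,S}(u)\ge\varepsilon$ for all these pairs, and the event of Lemma \ref{L3} occurs. The comparison of statistics in Section \ref{P2} then shows that the run started from $(1,2)$ returns the correct ordering.

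Let $L^*=-E\log P(y|x)$. By Lemma \ref{L3}, the average negative log-likelihood of that run on the sample is at most $L^*+2Kn^{-1/5}$. The same bound therefore holds for the selected chain $\hat P$. Applying the uniform bound of Lemma \ref{L3} to its $K$ factors gives
\[
-E\log\hat P(y|x)\le L^*+3Kn^{-1/5},
\]
where the expectation is over a new observation. The expected divergence is thus at most $3Kn^{-1/5}\le n^{-1/6}$. Markov's inequality completes the proof as before.\qed

\subsection{Auxiliary facts}\label{aux}

The first lemma is an elementary sublevel set estimate of van der Corput type (cf.\ \cite{CCW}).

\begin{Lemma}\label{L1}
Let $F$ be a measurable subset of an interval of length $\ell$. Suppose that $f$ is twice continuously differentiable, with $|f''|\le A$, on the open $r$-neighbourhood of $F$, where $A,r>0$. Then for $s,\tau>0$,
\[
\bigl|\{t\in F:|f(t)|\le s,\ |f'(t)|\ge\tau\}\bigr|
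\le\frac{4s}\tau\Bigl(1+\frac{2\ell}r+\frac{2A\ell}\tau\Bigr).
\]
\end{Lemma}
\begin{proof}
Split the interval into at most $1+2\ell/r+2A\ell/\tau$ pieces of length at most $\min\{r/2,\tau/(2A)\}$. A piece that meets the set in question lies in the $r$-neighbourhood of $F$. On that piece $f'$ has constant sign and $|f'|\ge\tau/2$. Hence the part of it where $|f|\le s$ has length at most $4s/\tau$.
\end{proof}

\begin{Lemma}\label{L2}
Assume Setting I, and let $\theta$ be regular and $S$ closed. Let $F$ be a measurable set of values of $z_S$ whose sections in the direction $x_2$ all have Lebesgue measure at most $s$. Then $P(z_S\in F)\lesssim s$.
\end{Lemma}
\begin{proof}
Fix all features other than $x_2$. For $\omega\in\{0,1\}^S$, let $g_\omega(x_2)=P((y_k)_{k\in S}=\omega\,|\,x)$. As $S$ is closed, $g_\omega$ is a product of at most $K$ logistic factors. By (\ref{size}), $|g_\omega'|\le K\kappa^{-1/2}g_\omega$. Since $\sum_\omega g_\omega=1$,
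\[
\sum_\omega\sup_{[-R,R]}g_\omega\le\sum_\omega g_\omega(0)+\int_{-R}^R\sum_\omega|g_\omega'|\le1+2RK\kappa^{-1/2}.
\]
Integrating over the sections and using (A3) gives $P(z_S\in F)\le Ms(1+2RK\kappa^{-1/2})$.
\end{proof}

\begin{Lemma}\label{L3}
Assume (A1) and (A2), and let $n\ge\Lambda^C$. All estimators satisfy $\|\hat u_{j,S}\|\le n^{1/4}$. With probability at least $1-1/n$,
\[
|\hat T_{j,S}(u)-T_{j,S}(u)|\le n^{-1/5},
\qquad
|\hat L_{j,S}(u)-L_{j,S}(u)|\le n^{-1/5}
\]
simultaneously for all sets $S$, all $j\notin S$ and all $\|u\|\le n^{1/4}$. On this event, if $S$ is closed, $j$ is admissible after $S$, and $u^*$ is $\theta_j$ padded by zeros, then
\[
\hat L_{j,S}(\hat u_{j,S})\le L_{j,S}(u^*)+2n^{-1/5},
\qquad
\|\hat u_{j,S}-u^*\|\lesssim n^{-1/10},
\qquad
\hat T_{j,S}(\hat u_{j,S})\lesssim n^{-1/10}.
\]
\end{Lemma}
\begin{proof}
We drop the indices. Comparison with $u=0$ gives $n^{-1/2}\|\hat u\|^2\le\log2+1/n\le1$.

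For fixed $u$ in the ball of radius $n^{1/4}$, the value $\hat L(u)$ and each entry of the sample array in (\ref{Tdef}) are averages of independent variables of size $\lesssim n^{1/4}$. By Hoeffding's inequality and a union bound over the entries, both deviations at $u$ are at most $n^{-1/5}/2$, except with probability $\lesssim\exp(-n^{1/10}/\Lambda^C)$.

The ball has a $1/n$-net with at most $(3n^{5/4})^{p+K}$ points, and there are at most $K2^K$ pairs $(j,S)$. For $n\ge\Lambda^C$, a union bound and the Lipschitz property give the uniform estimates.

For admissible $j$, (\ref{size}) gives
\[
\hat L(\hat u)\le\hat L(u^*)+n^{-1/2}/\kappa+1/n\le L(u^*)+2n^{-1/5}.
\]
Thus $L(\hat u)-L(u^*)\le3n^{-1/5}$. On the other hand, $\nabla L(u^*)=0$ and $H(u^*)\succeq\kappa I$. By (\ref{hess}) and convexity,
\[
L(u)-L(u^*)\ge\frac\kappa6\min\{\|u-u^*\|,1/Z\}^2\quad\text{for all }u.
\]
Hence $\|\hat u-u^*\|\lesssim n^{-1/10}$. The last bound follows because $T(u^*)=0$ and $T$ has a bounded Lipschitz constant.
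\end{proof}

\end{document}
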